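\documentclass{svproc}
\usepackage{amsmath,amssymb,url}

\newcommand{\bsh}{{\boldsymbol{h}}}
\newcommand{\bsp}{{\boldsymbol{p}}}
\newcommand{\bsq}{{\boldsymbol{q}}}
\newcommand{\bst}{{\boldsymbol{t}}}
\newcommand{\bsv}{{\boldsymbol{v}}}
\newcommand{\bsw}{{\boldsymbol{w}}}
\newcommand{\bsx}{{\boldsymbol{x}}}
\newcommand{\bsy}{{\boldsymbol{y}}}
\newcommand{\bsz}{{\boldsymbol{z}}}
\newcommand{\bsl}{{\boldsymbol{\ell}}}
\newcommand{\bsxi}{{\boldsymbol{\xi}}}
\newcommand{\bssigma}{{\boldsymbol{\sigma}}}
\newcommand{\bsgamma}{{\boldsymbol{\gamma}}}
\newcommand{\bszero}{{\boldsymbol{0}}}
\newcommand{\bsone}{{\boldsymbol{1}}}
\newcommand{\rd}{{\mathrm{d}}}
\newcommand{\ch}{{\mathsf{e}}}
\newcommand{\bbN}{{\mathbb{N}}}
\newcommand{\bbR}{{\mathbb{R}}}
\newcommand{\bbT}{{\mathbb{T}}}
\newcommand{\bbZ}{{\mathbb{Z}}}
\newcommand{\calB}{{\mathcal{B}}}
\newcommand{\calC}{{\mathcal{C}}}
\newcommand{\calE}{{\mathcal{E}}}
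\newcommand{\calG}{{\mathcal{G}}}
\newcommand{\calH}{{\mathcal{H}}}
\newcommand{\calK}{{\mathcal{K}}}
\newcommand{\calO}{{\mathcal{O}}}
\newcommand{\calS}{{\mathcal{S}}}
\newcommand{\calW}{{\mathcal{W}}}

\begin{document}
\mainmatter
\title{Kernel Cubature on Lattices in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Kernel Cubature on Lattices in Nearly Linear Time}
\institute{}
\maketitle

\begin{abstract}
Kernel cubature equips the nodes of a rank-1 lattice rule with the weights that minimize the worst-case error in a reproducing kernel Hilbert space. For non-periodic Sobolev spaces of dominating mixed smoothness, the Gram matrix is dense, ill-conditioned and not circulant, and these weights have been computed at cubic cost. We prove that, in every fixed dimension and for every order of smoothness, the Gram system on an arbitrarily shifted good lattice with $n$ points can be solved to accuracy $\varepsilon$ in $n(\log n)^{\calO(1)}\log(1/\varepsilon)$ operations. The algorithm is deterministic and needs no regularization. We also construct, without solving a linear system, one stable set of weights whose worst-case error is within a power of $\log n$ of the best possible on the lattice for all orders of smoothness simultaneously. Both results rest on an interpolation operator built from commuting one-sided lattice averages.
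\end{abstract}

\section{Introduction}

Many quantities in uncertainty quantification and statistics are integrals of a smooth, non-periodic function $f$ over the cube $D=[0,1]^s$. They are approximated by cubature rules
\[
If:=\int_D f(\bsx)\,\rd\bsx\;\approx\;Q_T^{\bsw}f:=\sum_{k=0}^{n-1}w_kf(\bst_k),
\qquad T=\{\bst_0,\dots,\bst_{n-1}\}.
\]
A lattice rule takes a shifted rank-1 lattice for $T$ and sets $w_k=1/n$. Kaarnioja, Klebanov, Schillings and Suzuki \cite{KKSS} proposed to keep the lattice and to use the weights that minimize the worst-case error in a non-periodic Sobolev space of dominating mixed smoothness $\alpha$. If $K$ is the reproducing kernel of this space, these weights solve
\begin{equation}\label{eq:gram}
\calK_T\bsw^*=\bsone,\qquad \calK_T=(K(\bst_k,\bst_{k'}))_{k,k'=0}^{n-1}.
\end{equation}
They proved that this \emph{kernel cubature} doubles the convergence rate when $s=\alpha=1$ and the integrand has two derivatives. In higher dimensions they observed large gains for integrands that are smoother than the space used to define the weights.

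A lattice rule is cheap to set up and can be applied without knowing the smoothness of $f$. Kernel cubature appears to give up both advantages. The system \eqref{eq:gram} is solved in \cite{KKSS} at a cost of $\calO(n^3)$, its solution depends on $\alpha$, and for fixed $\alpha$ the order of convergence cannot exceed $2\alpha$ (see Remark~\ref{rem:saturation}). We show that, in fixed dimension and up to logarithmic factors, both advantages can be kept.

Fast kernel methods on lattices are available for periodic, shift-invariant kernels, whose Gram matrices are circulant \cite{JH,KKKNS,Sorokin}. For non-periodic product kernels there are fast solvers on full and sparse grids \cite{CDT,Plumlee}. On other point sets there are fast matrix-vector products \cite{Heinrich,LWG}, which do not by themselves control the number of iterations. The nearly linear factorization in \cite{SSO} concerns Green's functions of elliptic operators, that is, isotropic smoothness. Periodic embedding of incomplete grids is used in \cite{SSL}, where preconditioners are compared empirically, and circulant-like preconditioners for multilevel Toeplitz matrices have known limitations \cite{ST}. We know of no earlier bound of the form $n^{1+o(1)}$ for \eqref{eq:gram} on good lattices in any dimension $s\ge2$.

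The obstacle is the interaction of aliasing with the boundary. For $s\ge2$, every rank-1 lattice confuses two frequencies in a hyperbolic cross of size about $\sqrt n$ \cite{BKUV}. Hence a hyperbolic cross space of dimension close to $n$ is not determined by its samples, and one cannot precondition by treating its basis as nearly orthogonal on $T$. On the torus the Fourier transform keeps exact track of aliasing, but it spreads the effect of a boundary over all frequencies. Our main tool is an interpolation operator that is compatible with both.

\vspace{2ex}
\textbf{Contributions.}
Let $s$ be fixed and let $T$ be an arbitrary shift of a good lattice, for instance one obtained by the component-by-component (CBC) construction.
\begin{enumerate}
\item We continue $T$ to a lattice on a torus of twice the side length. On this lattice we construct a linear interpolation operator whose norm is polylogarithmic in every Sobolev space of mixed smoothness $\beta>1/2$, and whose values in the bounding box of $T$ depend only on the data in $T$ (Theorem~\ref{thm:operator}).
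\item We deduce a screening inequality (Proposition~\ref{prop:screening}). It yields a simple algorithm that solves \eqref{eq:gram}, for any right-hand side and any $\alpha$, in $n(\log n)^{\calO(1)}\log(1/\varepsilon)$ operations and linear memory (Theorem~\ref{thm:solver}).
\item A second preconditioner covers non-integer smoothness, including all product Mat\'ern kernels with a common order, uniformly in an optional regularization parameter (Proposition~\ref{prop:real}).
\item In $\calO(n(\log n)^{s+1})$ operations we construct one weight vector that is optimal on $T$, up to logarithmic factors, for all $\beta>1/2$ at once. It sums to one, and its $\ell^1$ distance from the equal weights tends to zero (Theorem~\ref{thm:universal}).
\end{enumerate}

Several ingredients are borrowed. Convolution kernels supported in a cone underlie Rychkov's extension operator \cite{Rychkov}, and products of commuting remainders are the Boolean sums of Gordon \cite{Gordon}. Polynomials that vanish at one point of the unit circle with little overshoot elsewhere go back to a problem of Hal\'asz, see \cite{LSV}. The elimination step in our algorithm is a capacitance matrix method \cite{BDGG}, and the term screening comes from kriging \cite{Stein}.

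\textbf{Outline.}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:theory} constructs the interpolation operator, Section~\ref{sec:comp} derives the algorithms, and Section~\ref{sec:conclusion} discusses the limits of the results.

\section{Preliminaries and Notation}\label{sec:prelim}

Throughout, $n\ge2$ and $L:=\lceil\log_2n\rceil+1$. The constants in $\lesssim$ and $\calO(\cdot)$ may depend on $s$, on the smoothness parameter and, where a kernel $K$ is involved, on that kernel. They never depend on $n$, the lattice or the shift. We count operations in exact real arithmetic, with elementary functions and kernel values at unit cost. For a positive definite matrix $A$ we write $\|\bsv\|_A^2=\bsv^\top A\bsv$. The symbol $\preceq$ denotes the order of quadratic forms, and $Q_T$ is the equally weighted rule.

\subsection{Sobolev Spaces and Kernel Cubature}

Let $\alpha\in\bbN$, let $\gamma_{\mathfrak u}>0$ be coordinate weights with $\gamma_\emptyset=1$, and let $B_i$ be the Bernoulli polynomials. The space $\calH=\calH^\alpha_{s,\bsgamma}$ used in \cite{KKSS} has the kernel
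\begin{equation}\label{eq:kernel}
K(\bsx,\bsy)=\sum_{\mathfrak u\subseteq\{1,\dots,s\}}\gamma_{\mathfrak u}\prod_{j\in\mathfrak u}
\bigg(\sum_{i=1}^{\alpha}\frac{B_i(x_j)B_i(y_j)}{(i!)^2}
+(-1)^{\alpha+1}\frac{B_{2\alpha}(\{x_j-y_j\})}{(2\alpha)!}\bigg),
\end{equation}
where braces denote fractional parts. Since $\int_DK(\bsx,\cdot)\,\rd\bsx=1$, the worst-case error $e(Q_T^{\bsw},\calH):=\sup_{\|f\|_\calH\le1}|If-Q_T^{\bsw}f|$ satisfies
\begin{equation}\label{eq:wce}
\begin{aligned}
e(Q_T^{\bsw},\calH)^2&=e(Q_T^{\bsw^*},\calH)^2+\|\bsw-\bsw^*\|_{\calK_T}^2,\\
e(Q_T^{\bsw^*},\calH)^2&=1-\|\bsw^*\|_{\calK_T}^2=1-\textstyle\sum_kw_k^*.
\end{aligned}
\end{equation}
We also use the standard fact that the quadratic form of an inverse Gram matrix is the least squared norm of an interpolant of the data.

We regard $D$ as a subset of the torus $\bbT:=\bbR^s/2\bbZ^s$, whose characters are $\ch_\bsxi(\bsx)=\exp(2\pi\mathrm i\,\bsxi\cdot\bsx)$ with $\bsxi\in\frac12\bbZ^s$. For real $\beta\ge0$, the space $H^\beta=H^\beta(\bbT)$ consists of the real functions $F=\sum_\bsxi\widehat F(\bsxi)\ch_\bsxi$ with
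\[
\|F\|_{H^\beta}^2:=\sum_\bsxi|\widehat F(\bsxi)|^2\prod_{j=1}^s(1+4\pi^2\xi_j^2)^\beta<\infty .
\]
The product is comparable to $r(\bsxi)^{2\beta}$, where $r(\bsxi):=\prod_j\max(1,|\xi_j|)$. Multiplication by a fixed function in $C^\infty(\bbT)$ is bounded on $H^\beta$, because $r(\bsxi+\bsxi')\le2^sr(\bsxi)r(\bsxi')$. For $\beta>1/2$ the elements of $H^\beta$ are continuous, and $H^\beta(D)$ denotes the space of their restrictions to $D$ with the quotient norm. No boundary conditions are imposed in $H^\beta(D)$.

The reproducing kernel of $H^\alpha$ is
\[
G(\bsx,\bsy)=\prod_{j=1}^s\kappa(x_j-y_j),\qquad
\kappa(x)=\sum_{\xi\in\frac12\bbZ}\frac{\exp(2\pi\mathrm i\xi x)}{(1+4\pi^2\xi^2)^{\alpha}}.
\]
On $[0,2]$ the function $\kappa$ is a linear combination of $x^i\exp(\pm x)$, $0\le i<\alpha$. For example, $\kappa(x)=\cosh(1-x)/\sinh1$ if $\alpha=1$.

The spaces $\calH$ and $H^\alpha(D)$ coincide and have equivalent norms. Indeed, for $s=1$ both are the usual Sobolev space on $[0,1]$. Equivalence of norms amounts to a two-sided inequality between the kernels, which is preserved by tensor products, and the weights $\gamma_{\mathfrak u}$ only change the constants.

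\subsection{Lattice Points and Their Figure of Merit}

Let $\bsz\in\bbZ^s$ satisfy $\gcd(z_j,n)=1$ for all $j$, let $\Delta\in[0,1)^s$ be arbitrary, and set
\[
\bst_k=\Big\{\frac{k\bsz}n+\Delta\Big\},\qquad
\Lambda^\perp:=\{\bsh\in\bbZ^s:\bsh\cdot\bsz\equiv0\bmod n\}.
\]
Let $\rho\in[1,n]$ be any number such that $r(\bsh)\ge\rho$ for all $\bsh\in\Lambda^\perp\setminus\{\bszero\}$. The largest such number is the Zaremba index. Our bounds are expressed through
\begin{equation}\label{eq:Gamma}
\Gamma:=\frac n\rho\,L^{s(2s+3)}.
\end{equation}

\begin{remark}\label{rem:cbc}
We call a family of lattices \emph{good} if $n/\rho$, and hence $\Gamma$, is bounded by a power of $L$. Fibonacci lattices admit $n/\rho\le3$. CBC lattices are good for every $n$. To see this, recall that the squared shift-averaged worst-case error of $Q_T$ in $\calH^1_{s,\bsgamma}$ is comparable to $\sum_{\bsh\in\Lambda^\perp\setminus\{\bszero\}}r(\bsh)^{-2}$. By \cite[Theorem~5.8]{DKS}, the CBC construction makes it at most $(C\zeta(2\lambda)^s/\varphi_{\rm tot}(n))^{1/\lambda}$ for all $\lambda\in(1/2,1]$, where $C=C(s,\bsgamma)$ and $\varphi_{\rm tot}$ is Euler's function. Taking $2\lambda=1+1/L$ shows that the Zaremba index satisfies $n/\rho\lesssim L^sn/\varphi_{\rm tot}(n)\lesssim L^{s+1}$.
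\end{remark}

The extreme discrepancy of the unshifted lattice is $\calO(L^s/\rho)$ \cite[Chapter~5]{Niederreiter}, and a shift increases it by a factor of at most $2^s$. The Koksma--Hlawka inequality therefore gives
\begin{equation}\label{eq:KH}
|IF-Q_TF|\lesssim L^s\rho^{-1}\|F\|_{H^1},\qquad F\in C^\infty(\bbT).
\end{equation}

\subsection{The Lattice on the Doubled Torus}

The subgroup $\Lambda:=(\bbZ^s+\bbZ\bsz/n)/2\bbZ^s$ of $\bbT$ has $N:=2^sn$ elements, and its annihilator is $\Lambda^\perp$. We put
\[
X:=\Lambda+\Delta,\qquad Y:=X\setminus T,\qquad \|y\|_X^2:=\frac1N\sum_{\bst\in X}|y(\bst)|^2 .
\]
Then $T=X\cap[0,1)^s$. When an operator or a norm on $\bbR^X$ is applied to a function on $\bbT$, restriction to $X$ is understood. Vectors on $T$ are extended to $X$ by zero.

If $\bsxi$ runs through representatives of the cosets $\calC\in\frac12\bbZ^s/\Lambda^\perp$, the restrictions of $\ch_\bsxi$ form an orthonormal basis on $X$. A \emph{convolution} is a matrix of the form $(k(\bst-\bst'))_{\bst,\bst'\in X}$. All convolutions are diagonal in this basis, with one eigenvalue for each coset. In particular, they commute.

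\begin{lemma}\label{lem:fft}
The eigenvalues of a convolution can be computed in $\calO(nL)$ operations. The same cost suffices to multiply a vector by a convolution, by its inverse if it exists, by a submatrix of either, or by $\calK_T$.
\end{lemma}

\begin{proof}
Multiplying $\bsz$ by a unit and reducing it modulo $n$ does not change $\Lambda$, so we may assume $z_1=1$. Then $\bsz/n$ and the last $s-1$ unit vectors generate $\Lambda$, and their orders divide $2n,2,\dots,2$. Hence $\Lambda\cong\bbZ_{2n}\times\bbZ_2^{s-1}$. The fast Fourier transform on this group costs $\calO(nL)$ for every $n$ \cite{Bluestein}. Finally, expanding the products in \eqref{eq:kernel} writes $K$ as a sum of $\calO(1)$ terms $g(\bsx)k(\bsx-\bsy)g(\bsy)$. \qed
\end{proof}

The $j$th coordinates of the points in $X$ are $\delta_j+k/n$, $0\le k<2n$, for some $\delta_j\in[0,1/n)$. The bounding box of $T$ is
\[
D_0:=D_1\times\dots\times D_s\subset D,\qquad D_j:=[\delta_j,\delta_j+1-1/n].
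\]

\begin{lemma}\label{lem:bump}
There is a linear map $\Psi\colon\bbR^X\to C^\infty(\bbT)$ such that $\Psi u=u$ on $X$, $\|\Psi u\|_{H^\beta}\lesssim n^\beta\|u\|_X$ for every $\beta\ge0$, and $\Psi u$ vanishes on $D_0$ whenever $u$ vanishes on $T$.
\end{lemma}

\begin{proof}
Fix $\psi\in C_c^\infty((-\frac12,\frac12))$ with $\psi(0)=1$. Let $\psi_{\bst,j}$ be the periodization of
\[
\psi(n(x_j-t_j))\prod_{i\ne j}\psi(x_i-t_i).
\]
Since $\gcd(z_j,n)=1$, two distinct points of $X$ either are at least $1/n$ apart in the $j$th coordinate or differ by $1$ in another coordinate. For fixed $j$, the functions $\psi_{\bst,j}$ thus have disjoint supports. This gives $\|\sum_\bst u(\bst)\psi_{\bst,j}\|_{H^\beta}\lesssim n^\beta\|u\|_X$ for integer $\beta$, and H\"older's inequality extends the bound to real $\beta$.

Every $\bst\in Y$ has a coordinate $j=j(\bst)$ at distance at least $1/n$ from $D_j$. Set $j(\bst)=1$ for $\bst\in T$, and define $\Psi u:=\sum_\bst u(\bst)\psi_{\bst,j(\bst)}$. \qed
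\end{proof}

\section{An Interpolation Operator Adapted to the Cube}\label{sec:theory}

The map $\Psi$ is local, but it can increase the norm of a smooth function by a factor $n^\beta$. Kernel interpolation on $X$ does not increase the norm, but it is not local. The following operator combines the two properties.

\begin{theorem}\label{thm:operator}
There is a linear map $\calS\colon\bbR^X\to C^\infty(\bbT)$, independent of $\beta$, such that
\begin{enumerate}
\item[\rm(i)] the restriction of $\calS y$ to $D$ depends only on the restriction of $y$ to $T$;
\item[\rm(ii)] $\|\calS F\|_{H^\beta}+n^\beta\|F-\calS F\|_X\lesssim\Gamma^\beta\|F\|_{H^\beta}$ for all $\beta>1/2$ and $F\in H^\beta$;
\item[\rm(iii)] $\|\calS y\|_{H^1}\lesssim\rho L^{-s-1}\|y\|_X$ for all $y\in\bbR^X$.
\end{enumerate}
Consequently, $\calE y:=\calS y+\Psi(y-\calS y)$ interpolates $y$ on $X$, vanishes on $D_0$ whenever $y$ vanishes on $T$, and satisfies $\|\calE F\|_{H^\beta}\lesssim\Gamma^\beta\|F\|_{H^\beta}$.
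\end{theorem}

The construction assigns a local average to each dyadic box of frequencies and turns this average into a filter that suppresses the box. The filters commute, so their product suppresses a coset as soon as one of its members lies in one of the boxes. We therefore never have to decide which of several aliased frequencies produced the data. The averages look in one direction only, so they can be used up to a corner of the cube.

We use the parameters
\[
J:=L^s,\qquad d:=\lceil J\ln J\rceil\le sL^{s+1},\qquad b:=8sL^{2s},
\]
and a constant $c_0=c_0(s)\in(0,2^{-s}]$ that is fixed in Lemma~\ref{lem:average}. Let $M$ be the number of integers $m\ge0$ with
\begin{equation}\label{eq:levels}
b^s2^m\le c_0\rho L^{-2s}.
\end{equation}
The case $M=0$ is allowed. Since \eqref{eq:levels} fails for $m=M$, we have
\begin{equation}\label{eq:param}
M\le L,\qquad 2^M\le\rho,\qquad n2^{-M}\lesssim\Gamma L^{-s},\qquad b^s\lesssim\Gamma L^{-3s}.
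\end{equation}
The \emph{level} of $\bsl\in\bbN_0^s$ is $|\bsl|=\ell_1+\dots+\ell_s$. Each level $m<M$ contains at most $L^{s-1}$ indices, so at most $J$ indices satisfy $|\bsl|<M$.

\subsection{One-Sided Averages}

Fix $\varphi\in C_c^\infty((0,1))$ with $\varphi\ge0$ and $\int\varphi=1$. We take it to be the derivative of an explicit smooth step function. Fix also a direction $\bssigma\in\{+1,-1\}^s$, which we suppress in the notation for now. For $|\bsl|<M$ put $a_j:=b2^{\ell_j}$, and let $\Phi_\bsl$ be the periodization of $2^s\prod_ja_j\varphi(\sigma_ja_jx_j)$. Its Fourier coefficients are $\widehat\Phi_\bsl(\bsxi)=\prod_j\widehat\varphi(\sigma_j\xi_j/a_j)$, where $\widehat\varphi$ is the Fourier transform on $\bbR$. Define
\[
\nu_\bsl:=\frac1N\sum_{\bsv\in\Lambda}\Phi_\bsl(\bsv),\qquad
S_\bsl y(\bsx):=\frac1{\nu_\bsl N}\sum_{\bst\in X}\Phi_\bsl(\bst-\bsx)y(\bst),\qquad
A_\bsl y:=(S_\bsl y)|_X .
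\]

\begin{lemma}\label{lem:average}
If $c_0$ is sufficiently small, then $\nu_\bsl\ge1/2$ for all $|\bsl|<M$, and
\begin{equation}\label{eq:bernstein}
\|S_\bsl y\|_{H^\beta}\lesssim(b^s2^{|\bsl|})^\beta\|y\|_X,\qquad\beta\ge0.
\end{equation}
The eigenvalue $\mu_\bsl(\calC)$ of the convolution $A_\bsl$ satisfies $|\mu_\bsl(\calC)|\le1$. If the coset $\calC$ contains a point $\bsxi$ with $|\xi_j|\le2^{\ell_j}$ for all $j$, then $|1-\mu_\bsl(\calC)|\le2\pi s/b$.
\end{lemma}

\begin{proof}
Put $R:=c_0^{-1/s}\ge2$. If $\bsh\in\Lambda^\perp$ and $|h_j|<Ra_j$ for all $j$, then $r(\bsh)<R^s\prod_ja_j\le\rho$ by \eqref{eq:levels}, so $\bsh=\bszero$. Hence, for each coset $\calC$, the points $\bsxi/a:=(\xi_j/a_j)_j$ with $\bsxi\in\calC$ are $R$-separated in the maximum norm. By the rapid decay of $\widehat\varphi$,
\[
|\nu_\bsl-1|\le\sum_{\bsh\in\Lambda^\perp\setminus\{\bszero\}}|\widehat\Phi_\bsl(\bsh)|\le C(s)R^{-s-1},
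\]
and we choose $c_0$ so that this is at most $1/2$. Separation, rapid decay and the inequality $r(\bsxi)\le r(\bsxi/a)\prod_ja_j$ also give
\[
\sum_{\bsxi\in\calC}r(\bsxi)^{2\beta}|\widehat\Phi_\bsl(-\bsxi)|^2\lesssim(b^s2^{|\bsl|})^{2\beta}.
\]
The Fourier coefficients of $S_\bsl y$ are $\nu_\bsl^{-1}\widehat\Phi_\bsl(-\bsxi)\widehat y(\bsxi)$, where $\widehat y(\bsxi)=N^{-1}\sum_\bst y(\bst)\ch_{-\bsxi}(\bst)$. The modulus $|\widehat y|$ is constant on each coset, and its squares, one per coset, sum to $\|y\|_X^2$. This proves \eqref{eq:bernstein}.

Finally, $\mu_\bsl(\calC)$ is a convex combination of numbers $\ch_\bsxi(\bsv)$ with $\bsv\in\Lambda$ and $|v_j|<1/a_j$, where $\bsxi$ is any member of $\calC$. The last two claims follow, since $|1-\ch_\bsxi(\bsv)|\le2\pi\sum_j|\xi_j|/a_j$. \qed
\end{proof}

\subsection{A Bounded Product of Filters}

The obvious filter is $\mathrm{Id}-A_\bsl$. The eigenvalues of a one-sided average are complex, however, and the only evident bound for a product of $J$ such filters is $2^J$. We use $\theta(A_\bsl)$ instead, where $\omega:=1-1/J$ and
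\[
\theta(\zeta):=(1-\zeta)\sum_{i=0}^{d-1}(\omega\zeta)^i=\frac{1-\zeta}{1-\omega\zeta}\big(1-(\omega\zeta)^d\big),
\qquad \vartheta(\zeta):=\frac{1-\theta(\zeta)}{\zeta}.
\]
As $\theta(0)=1$, these are real polynomials of degrees $d$ and $d-1$. The M\"obius factor maps the closed unit disc onto the disc with diameter $[0,2/(1+\omega)]$. Moreover, $2/(1+\omega)\le1+1/J$ and $\omega^d\le1/J$. Thus, for $|\zeta|\le1$,
\begin{equation}\label{eq:theta}
|\theta(\zeta)|\le(1+1/J)^2,\qquad|\theta(\zeta)|\le J|1-\zeta|,\qquad|\vartheta(\zeta)|\le4,
\end{equation}
where the last bound uses the maximum principle. Any product of at most $J$ of the operators $\theta(A_\bsl)$ therefore has norm at most $(1+1/J)^{2J}<8$. We set
\[
\Theta_m:=\prod_{|\bsl|<m}\theta(A_\bsl),\qquad0\le m\le M.
\]

\begin{lemma}\label{lem:jackson}
For $\beta>1/2$, $F\in H^\beta$ and $0\le m\le M$,
\[
\|\Theta_mF\|_X\lesssim L^{(s-1)/2}\,2^{-\beta m}\|F\|_{H^\beta}.
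\]
\end{lemma}

\begin{proof}
Let $\bsl(\bsxi)$ be the smallest $\bsl\in\bbN_0^s$ with $|\xi_j|\le2^{\ell_j}$ for all $j$, so that $r(\bsxi)\ge2^{|\bsl(\bsxi)|-s}$. Fix a coset $\calC$, choose $\bsxi_0\in\calC$ with minimal $|\bsl(\bsxi_0)|$, and put $k:=\min(m,|\bsl(\bsxi_0)|)$.

We first bound the eigenvalue $\Theta_m(\calC)$. Each of the levels $k,\dots,m-1$ contains an index $\bsl$ with $\bsl\ge\bsl(\bsxi_0)$ componentwise. For such an index, Lemma~\ref{lem:average} and \eqref{eq:theta} give $|\theta(\mu_\bsl(\calC))|\le2\pi sJ/b\le1/L$. Hence
\begin{equation}\label{eq:eig}
|\Theta_m(\calC)|\le8L^{-(m-k)}\lesssim2^{-\beta(m-k)}.
\end{equation}
The last step is clear if $L\ge2^\beta$. Otherwise $m-k\le L<2^\beta$ is bounded.

Next, let $\bsl\in\bbN_0^s$ be arbitrary with $|\bsl|\ge k$, and choose $\bsl'\le\bsl$ of level $k$. The box $\prod_j[-2^{\ell_j},2^{\ell_j}]$ is covered by at most $3^s2^{|\bsl|-k}$ half-open boxes with sides $2^{\ell_j'}$. Each of them contains at most one point of $\calC$, because a nonzero integer vector $\bsh$ with $|h_j|<2^{\ell'_j}$ for all $j$ has $r(\bsh)<2^k\le\rho$. Every $\bsxi\in\calC$ satisfies $|\bsl(\bsxi)|\ge k$, so
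\begin{equation}\label{eq:alias}
\sum_{\bsxi\in\calC}r(\bsxi)^{-2\beta}\lesssim\sum_{i\ge k}(i+1)^{s-1}2^{i-k}2^{-2\beta i}\lesssim L^{s-1}2^{-2\beta k}.
\end{equation}
By Parseval's identity on $X$, the Cauchy--Schwarz inequality, \eqref{eq:eig} and \eqref{eq:alias},
\[
\|\Theta_mF\|_X^2\le\sum_\calC|\Theta_m(\calC)|^2\Big(\sum_{\bsxi\in\calC}|\widehat F(\bsxi)|\Big)^2
\lesssim L^{s-1}2^{-2\beta m}\sum_\bsxi r(\bsxi)^{2\beta}|\widehat F(\bsxi)|^2,
\]
as claimed. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:operator}}\label{sec:proof}

Choose $\chi_{+1}\in C^\infty(\bbR/2\bbZ)$ with values in $[0,1]$, equal to $1$ on $[-\frac14,0]$ and to $0$ on $[1,\frac54]$. Put $\chi_{-1}:=1-\chi_{+1}$ and $\chi_\bssigma(\bsx):=\prod_j\chi_{\sigma_j}(x_j)$, so that $\sum_\bssigma\chi_\bssigma=1$.

Enumerate the indices of level less than $M$ as $\bsl^1,\bsl^2,\dots$ in order of nondecreasing level. We now display the direction as a superscript, and define
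\begin{equation}\label{eq:S}
v_{\bssigma,i}:=\vartheta(A^\bssigma_{\bsl^i})\prod_{i'<i}\theta(A^\bssigma_{\bsl^{i'}})\,(\chi_\bssigma y),
\qquad
\calS y:=\sum_\bssigma\sum_iS^\bssigma_{\bsl^i}v_{\bssigma,i}.
\end{equation}
Since $\zeta\vartheta(\zeta)=1-\theta(\zeta)$, the sum over $i$ telescopes on $X$, and
\begin{equation}\label{eq:telescope}
y-(\calS y)|_X=\sum_\bssigma\Theta_M^\bssigma(\chi_\bssigma y).
\end{equation}

\emph{Part} (i). The value of $S^\bssigma_\bsl y$ or $A^\bssigma_\bsl y$ at $\bsx$ involves only points $\bst$ with $0<\sigma_j(t_j-x_j)<b^{-1}2^{-\ell_j}$ for all $j$. Expand \eqref{eq:S} into monomials in these operators. Each monomial contains at least one factor, and at most $d$ factors for each $\bsl$. Moreover,
\[
d\sum_{|\bsl|<M}b^{-1}2^{-\ell_j}\le\frac{2dL^{s-1}}b\le\frac14 .
\]
Hence $S^\bssigma_{\bsl^i}v_{\bssigma,i}(\bsx)$ involves only values $\chi_\bssigma(\bst)y(\bst)$ with $0<\sigma_j(t_j-x_j)\le\frac14$ for all $j$. Let $\bsx\in D$ and $\chi_\bssigma(\bst)\ne0$. If $\sigma_j=1$, then $t_j\in(0,\frac54]\setminus[1,\frac54]$. If $\sigma_j=-1$, then $t_j\in[-\frac14,1)\setminus[-\frac14,0]$. In both cases $t_j\in(0,1)$, so $\bst\in T$.

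\emph{Part} (ii). The product in \eqref{eq:S} contains $\Theta^\bssigma_{|\bsl^i|}$ as a factor. By \eqref{eq:theta},
\begin{equation}\label{eq:v}
\|v_{\bssigma,i}\|_X\le32\,\|\Theta^\bssigma_{|\bsl^i|}(\chi_\bssigma y)\|_X .
\end{equation}
Together with \eqref{eq:bernstein}, this yields
\begin{equation}\label{eq:Sbound}
\|\calS y\|_{H^\beta}\lesssim L^{s-1}\sum_\bssigma\sum_{m<M}(b^s2^m)^\beta\|\Theta_m^\bssigma(\chi_\bssigma y)\|_X .
\end{equation}
We take $y=F|_X$ in \eqref{eq:telescope} and \eqref{eq:Sbound} and apply Lemma~\ref{lem:jackson} to $\chi_\bssigma F$. The result is
\[
\|\calS F\|_{H^\beta}+n^\beta\|F-\calS F\|_X\lesssim\big(L^{3s/2}b^{s\beta}+L^{s/2}(n2^{-M})^\beta\big)\|F\|_{H^\beta}.
\]
By \eqref{eq:param} and $\beta>1/2$, the bracket is $\calO(\Gamma^\beta)$.

\emph{Part} (iii). Use \eqref{eq:Sbound} with $\beta=1$, the bound $\|\Theta_m^\bssigma\|\le8$, and $\sum_{m<M}b^s2^m\le2c_0\rho L^{-2s}$.

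It remains to consider $\calE$. If $y$ vanishes on $T$, then $\calS y$ vanishes on $D$ by (i), so $y-\calS y$ vanishes on $T$. All claims about $\calE$ now follow from (ii) and Lemma~\ref{lem:bump}. \qed

\section{Computation of the Weights and Its Complexity}\label{sec:comp}

\subsection{A Screening Inequality}

Let $\calG$ be the Gram matrix of $G$ on $X$, and let $\calW:=\calG^{-1}$. Both are convolutions. We denote their blocks by subscripts $T$ and $Y$. For $U\subseteq\bbT$, let $G^U$ be the reproducing kernel of $\{F\in H^\alpha:F|_U=0\}$, and put
\[
\Sigma_U:=(G^U(\bst,\bst'))_{\bst,\bst'\in Y}.
\]
For a Gaussian field with covariance $G$, this is the covariance on $Y$ after the field has been observed on $U$. In particular, $\Sigma_T$ is the Schur complement of $\calG_{TT}$ in $\calG$, so $\Sigma_T=\calW_{YY}^{-1}$. The next result says that the $n$ nodes predict the values on $Y$ almost as well as the entire box $D_0$ does.

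\begin{proposition}\label{prop:screening}
There is a constant $C=C(s,\alpha)$ such that
\[
\Sigma_{D_0}\preceq\calW_{YY}^{-1}\preceq C\,\Gamma^{2\alpha}\,\Sigma_{D_0}.
\]
A vector can be multiplied by $\Sigma_{D_0}$ in $\calO(nL)$ operations.
\end{proposition}

\begin{proof}
For $\bsv\in\bbR^Y$ we have
\[
\bsv^\top\Sigma_U\bsv=\sup\Big\{\Big(\sum_{\bst\in Y}v_\bst F(\bst)\Big)^2:\ F|_U=0,\ \|F\|_{H^\alpha}\le1\Big\}.
\]
The first inequality holds because $T\subset D_0$. If $F$ vanishes on $T$, then by Theorem~\ref{thm:operator} the function $\calE F$ vanishes on $D_0$, agrees with $F$ on $Y$, and has norm $\calO(\Gamma^\alpha\|F\|_{H^\alpha})$. This proves the second inequality.

The orthogonal complement of the functions vanishing on $D_0$ is the closed span of $G(\bsx,\cdot)$, $\bsx\in D_0$. This span is a tensor product, and hence
\begin{equation}\label{eq:GD}
G^{D_0}(\bsx,\bsy)=\prod_{j=1}^s\kappa(x_j-y_j)-\prod_{j=1}^s\big(\kappa(x_j-y_j)-\kappa_j(x_j,y_j)\big),
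\end{equation}
where $\kappa_j$ is the kernel of the univariate functions vanishing on $D_j$.

To find $\kappa_j$, let $g_1,\dots,g_{2\alpha}$ be an orthonormal basis of the span of the functions $\kappa^{(i)}(\cdot-x)$, where $0\le i<\alpha$ and $x$ is an endpoint of $D_j$. The orthogonal complement of this span consists of the functions whose derivatives of order less than $\alpha$ vanish at both endpoints. The squared univariate norm equals $\frac12\sum_{i=0}^\alpha\binom\alpha i\int_0^2|F^{(i)}|^2$. The complement therefore splits orthogonally into the functions supported in $D_j$ and those vanishing on $D_j$, which gives
\[
\kappa_j(x,y)=1_{\{x\notin D_j\}}\Big(\kappa(x-y)-\sum_{i=1}^{2\alpha}g_i(x)g_i(y)\Big)1_{\{y\notin D_j\}}.
\]
Expanding \eqref{eq:GD} now produces $\calO(1)$ explicit terms $g(\bsx)k(\bsx-\bsy)g(\bsy)$, and Lemma~\ref{lem:fft} applies to each. \qed
\end{proof}

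\subsection{Solving the Gram System}

Let $\varkappa$ be the condition number of $\calG$, which can be read off from its eigenvalues. To solve $\calK_T\bsw=\bsy$, start from $\bsw=\bszero$ and repeat the following steps.
\begin{enumerate}
\item Compute $\bsq=\bsy-\calK_T\bsw$, and stop if $\bsq=\bszero$.
\item Apply the conjugate gradient method to $\calW_{YY}\bsv=\calW_{YT}\bsq$, starting from zero and preconditioning by multiplication with $\Sigma_{D_0}$. Stop when the relative Euclidean residual is at most $\frac12\varkappa^{-3/2}$.
\item Put $\bsp=\calW_{TT}\bsq-\calW_{TY}\bsv$, and replace $\bsw$ by $\bsw+(\bsq^\top\bsp/\bsp^\top\calK_T\bsp)\,\bsp$.
\end{enumerate}
The algorithm has no tuning parameters. The filters of Section~\ref{sec:theory} and the number $\rho$ enter only its analysis.

\begin{theorem}\label{thm:solver}
Let $\alpha\in\bbN$, $\bsy\in\bbR^n$ and $0<\varepsilon\le1/2$. After $\calO(\log(1/\varepsilon))$ repetitions,
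\[
\|\bsw-\calK_T^{-1}\bsy\|_{\calK_T}\le\varepsilon\,\|\calK_T^{-1}\bsy\|_{\calK_T}.
\]
The total cost is $\calO(\Gamma^\alpha nL^2\log(1/\varepsilon))$ operations and $\calO(n)$ memory. For CBC lattices, the number of operations is thus
\[
\calO\big(n(\log n)^{\alpha(2s^2+4s+1)+2}\log(1/\varepsilon)\big).
\]
For $\bsy=\bsone$, the computed weights satisfy $e(Q_T^{\bsw},\calH)^2\le e(Q_T^{\bsw^*},\calH)^2+\varepsilon^2$.
\end{theorem}

\begin{proof}
We have $\|\calG\|\lesssim n$, and Lemma~\ref{lem:bump} gives $u^\top\calW u\le\|\Psi u\|_{H^\alpha}^2\lesssim n^{2\alpha-1}u^\top u$. Hence $\varkappa\lesssim n^{2\alpha}$.

Consider Step 2, and let $\bsv^*$ be the exact solution. The condition number of $\calW_{YY}$ is at most $\varkappa$. The relative residual and the relative error in $\|\cdot\|_{\calW_{YY}}$ therefore differ by a factor of at most $\sqrt\varkappa$. By Proposition~\ref{prop:screening}, the preconditioned matrix has condition number $\calO(\Gamma^{2\alpha})$. By the standard estimate for conjugate gradients \cite{Saad}, the relative error after $k$ iterations is at most $2\exp(-ck/\Gamma^\alpha)$ with $c=c(s,\alpha)>0$. Step 2 thus ends after $\calO(\Gamma^\alpha L)$ iterations, each of cost $\calO(nL)$, with
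\[
\|\bsv-\bsv^*\|_{\calW_{YY}}\le(2\varkappa)^{-1}\|\bsv^*\|_{\calW_{YY}}.
\]

Put $\eta^2:=\bsq^\top\calG_{TT}^{-1}\bsq$. Block inversion gives $\calG_{TT}^{-1}=\calW_{TT}-\calW_{TY}\calW_{YY}^{-1}\calW_{YT}$, so
\[
\|\bsv^*\|_{\calW_{YY}}^2\le\bsq^\top\calW_{TT}\bsq\le\varkappa\eta^2,
\qquad \bsp-\calG_{TT}^{-1}\bsq=\calW_{TY}(\bsv^*-\bsv).
\]
Since $\calW_{YT}\calW_{TY}\preceq(\calW^2)_{YY}\preceq\|\calW\|\calW_{YY}$, it follows that
\begin{equation}\label{eq:inner}
\|\bsp-\calG_{TT}^{-1}\bsq\|_{\calG_{TT}}\le\sqrt\varkappa\,\|\bsv-\bsv^*\|_{\calW_{YY}}\le\eta/2 .
\end{equation}

By the equivalence of $\calH$ and $H^\alpha(D)$, there are constants $c_1,c_2>0$, independent of $T$, with $c_1\calG_{TT}\preceq\calK_T\preceq c_2\calG_{TT}$. From \eqref{eq:inner} we obtain $\bsq^\top\bsp\ge\eta^2/2$ and $\bsp^\top\calK_T\bsp\le\frac94c_2\eta^2$. Before Step 3, the squared error in $\|\cdot\|_{\calK_T}$ equals $\bsq^\top\calK_T^{-1}\bsq\le\eta^2/c_1$. Step 3 decreases it by
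\[
\frac{(\bsq^\top\bsp)^2}{\bsp^\top\calK_T\bsp}\ge\frac{\eta^2}{9c_2}.
\]
Each repetition therefore multiplies the squared error by at most $1-c_1/(9c_2)$.

Only $\calO(1)$ vectors of length $N$ are stored. The bound for CBC lattices follows from Remark~\ref{rem:cbc}, and the last claim follows from \eqref{eq:wce}. \qed
\end{proof}

\subsection{Non-Integer Smoothness and Regularization}

The formula for $\kappa_j$ used that $\alpha$ is an integer. For other kernels, the filters themselves provide a preconditioner.

\begin{proposition}\label{prop:real}
Let $\beta>1/2$, and let $K$ be any kernel on $D$ whose Hilbert space is $H^\beta(D)$ with an equivalent norm. For every $\tau\ge0$ there is a positive definite matrix $\calB$, which can be set up and applied in $\calO(nL^{s+1})$ operations, such that the ratio of the extreme eigenvalues of $\calB(\calK_T+\tau\,\mathrm{Id})$ is $\calO(L^{2s}\Gamma^{2\beta})$, uniformly in $\tau$.
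\end{proposition}

\begin{proof}
Let $R_1y,\dots,R_Py$, where $P\lesssim L^s$, be the restrictions to $T$ of the vectors $v_{\bssigma,i}$ in \eqref{eq:S} and of the residual \eqref{eq:telescope}. Assign to $R_k$ the level $m_k=|\bsl^i|$ in the first case and $m_k=M$ in the second. The support argument in Section~\ref{sec:proof} shows that each $R_ky$ depends only on $y|_T$. With $n/0:=\infty$, define
\[
y^\top\calB y:=\sum_{k=1}^P\min(4^{\beta m_k},n/\tau)\,\|R_ky\|_X^2,\qquad y\in\bbR^T .
\]
The eigenvalues of all the convolutions involved are obtained from $\calO(L^s)$ fast Fourier transforms and the closed form of $\theta$. A further $\calO(L^s)$ transforms apply $\calB$.

Write $|\cdot|$ for the Euclidean norm and
\[
\|y\|_\tau^2:=y^\top(\calK_T+\tau\,\mathrm{Id})^{-1}y=\min_{y=y'+y''}\big(\|y'\|_0^2+|y''|^2/\tau\big),
\]
where $y''=0$ if $\tau=0$. We apply Lemma~\ref{lem:jackson}, \eqref{eq:telescope} and \eqref{eq:v} to an interpolant of $y'$ with least norm in $H^\beta$. This gives $\|R_ky'\|_X^2\lesssim L^{s-1}4^{-\beta m_k}\|y'\|_0^2$. We also have $\|R_ky''\|_X^2\lesssim|y''|^2/n$. Hence $y^\top\calB y\lesssim L^{2s-1}\|y\|_\tau^2$.

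For the converse, note that $S^\bssigma_{\bsl^i}v_{\bssigma,i}$ does not change on $D$ if $v_{\bssigma,i}$ is set to zero outside $T$. Indeed, a point of $Y$ that this average reaches from $D$ has a coordinate in $[1,\frac54]$ with $\sigma_j=1$, or in $[-\frac14,0]$ with $\sigma_j=-1$. The same holds for all points reached from it by the remaining factors, so $v_{\bssigma,i}$ vanishes there. It follows that $y=\sum_ky_k$ on $T$, where $y_k=(S^\bssigma_{\bsl^i}R_ky)|_T$ in the first case and $y_k=R_ky$ in the second.

The averages are contractions on $X$, so $|y_k|^2\lesssim n\|R_ky\|_X^2$. Since $b^s\le n2^{-M}$ whenever $M\ge1$, the estimate \eqref{eq:bernstein} and Lemma~\ref{lem:bump} give
\[
\|y_k\|_0^2\lesssim(n2^{-M})^{2\beta}4^{\beta m_k}\|R_ky\|_X^2 .
\]
Therefore $\|y\|_\tau^2\le P\sum_k\|y_k\|_\tau^2\lesssim L^s(n2^{-M})^{2\beta}\,y^\top\calB y$. The claim follows from \eqref{eq:param}. \qed
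\end{proof}

Proposition~\ref{prop:real} applies to products of univariate Mat\'ern kernels of order $\nu>0$, with $\beta=\nu+1/2$. Differences of nodes lie in $(-1,1)^s$, so the Gram matrices of these kernels are submatrices of convolutions. On good lattices, conjugate gradients preconditioned by $\calB$ thus solve the corresponding interpolation and regression problems in $n(\log n)^{\calO(1)}\log(1/\varepsilon)$ operations.

\subsection{One Set of Weights for All Orders of Smoothness}

Let $e_\beta^*(T):=\min_\bsw e(Q_T^\bsw,H^\beta(D))$ be the error of kernel cubature tuned to smoothness $\beta$. Since $\calS$ does not depend on $\beta$, using it as a control variate gives a rule that competes with all of these at once. We define $\bsw^\circ$ by
\begin{equation}\label{eq:universal}
Q_T^{\bsw^\circ}f:=Q_Tf+(I-Q_T)\,\calS(f-Q_Tf).
\end{equation}
By Theorem~\ref{thm:operator}(i), the right-hand side is a linear functional of $f|_T$.

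\begin{theorem}\label{thm:universal}
Given $\rho$, the weights $\bsw^\circ$ can be computed in $\calO(nL^{s+1})$ operations. They satisfy
\[
\sum_{k=0}^{n-1}w_k^\circ=1,\qquad\sum_{k=0}^{n-1}\Big|w_k^\circ-\frac1n\Big|\lesssim\frac1L,
\]
and, for every real $\beta>1/2$,
\[
e(Q_T^{\bsw^\circ},H^\beta(D))\lesssim\Gamma^\beta e_\beta^*(T).
\]
\end{theorem}

\begin{proof}
The integrals $\int_D\Phi_\bsl(\bst-\bsx)\,\rd\bsx$ are given explicitly by the primitive of $\varphi$. Transposing \eqref{eq:S} therefore yields $\bsw^\circ$ with $\calO(L^s)$ fast Fourier transforms.

The rule \eqref{eq:universal} is exact for constants. If $|f|\le1$ on $T$, then \eqref{eq:KH} and Theorem~\ref{thm:operator}(iii) bound its second term by $\calO(L^s\rho^{-1}\cdot\rho L^{-s-1})=\calO(1/L)$. This proves the two statements about the weights.

Now let $F\in H^\beta$. Subtracting the constant $Q_TF$ does not change the error and increases the norm by a bounded factor, so we may assume $Q_TF=0$. Put $u:=(F-\calS F)|_T$ and $g:=F-\calS F-\Psi u$. Then $g$ vanishes on $T$, and
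\[
IF-Q_T^{\bsw^\circ}F=(I-Q_T)(F-\calS F)=Ig+(I-Q_T)\Psi u .
\]
Every rule with nodes in $T$ returns zero for $g$. By Theorem~\ref{thm:operator}(ii) and Lemma~\ref{lem:bump},
\begin{align*}
|Ig|&\le e_\beta^*(T)\|g\|_{H^\beta}\lesssim\Gamma^\beta e^*_\beta(T)\|F\|_{H^\beta},\\
|(I-Q_T)\Psi u|&\lesssim\|u\|_X\lesssim\Gamma^\beta n^{-\beta}\|F\|_{H^\beta}.
\end{align*}
Finally, the function $1-\cos(2\pi n(x_1-\Delta_1))$ vanishes on $T$, has integral one, and has norm $\calO(n^\beta)$. Hence $n^{-\beta}\lesssim e_\beta^*(T)$, which completes the proof. \qed
\end{proof}

\begin{remark}\label{rem:saturation}
Kernel cubature with a fixed $\alpha$ does not have this property. By \eqref{eq:wce}, its error for the constant function $1$ is $e(Q_T^{\bsw^*},\calH)^2\gtrsim n^{-2\alpha}$. On good lattices, however, the order of $e_\beta^*(T)$ is unbounded in $\beta$. A crude estimate suffices to see this. The discrepancy bound shows that $T$ has fill distance $\calO(L\rho^{-1/s})$, and the isotropic sampling inequality \cite[Theorem~11.32]{Wendland} then gives $e^*_\beta(T)\lesssim(L\rho^{-1/s})^\beta$ for integers $\beta>s/2$.
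\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

We have shown that fast kernel methods on good lattices do not require periodic kernels. In fixed dimension, optimal cubature weights and kernel interpolants for non-periodic Sobolev spaces of any mixed smoothness can be computed in nearly linear time. Moreover, one small perturbation of the equal weights achieves, up to logarithmic factors, the best worst-case error that reweighting can achieve in any of these spaces. This optimality refers to the given lattice, not to all sets of $n$ nodes.

The results are asymptotic and concern exact arithmetic, and we have not tested the algorithms numerically. The powers of $\log n$ have not been optimized, and the constants grow at least exponentially with $s$, because the doubled torus carries $2^sn$ points. It remains open whether decaying coordinate weights permit nearly linear cost with constants independent of the dimension. Tent-transformed lattices are also not covered, since their local averages need not commute.

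\end{document}
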